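# Safe Pricing Mechanisms for Forward-Looking Users: The Minimax Cost of Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based pricing lets the operator of a safety-critical network steer demand without negotiating with its users. Existing safety guarantees treat the users as price takers, although a self-interested user can profit by distorting its consumption to change later prices. We determine, up to logarithmic factors, the minimax regret of safe pricing when users plan ahead. For $n$ users, $T$ days and discount factors at most $1-1/H$, it is $n(\sqrt T+\min\{H,T\})$ if only unit prices may be posted, and $n(\sqrt T+\min\{H,T\}^{2/3})$ if a fixed charge may be added to the bill. In particular, a two-part tariff keeps the network safe on every day and has regret $\tilde O(nT^{2/3})$ even against users who do not discount at all. It needs no messages from the users and no knowledge of their patience or beliefs. The matching lower bound holds for all randomized mechanisms.

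## I. Introduction

Prices are a standard way to keep demand in power and transportation networks within physical limits. Classical resource allocation methods find these prices by negotiating with the users. Hutchinson, Turan and Alizadeh [1] proposed to learn them instead. Their coordinator posts personalized prices and reads noisy meters. With high probability it respects the network constraints on each of $T$ days, and its regret is $\tilde O(T^{2/3})$.

The users in [1] are self-interested for one day at a time, since their demand is assumed not to react to the pricing policy. Once prices are learned, however, today's reading sets tomorrow's price. A home energy manager that plans ahead can consume little while the coordinator is estimating, obtain a low price, and then overload a line. We ask whether learning can still replace negotiation when users behave this way.

There are two obstacles. First, the usual defense against manipulation is to delay the use of data until it no longer matters to the user, which fails for patient users. Second, approximate incentive compatibility does not imply safety. Overloading the network for one day changes a user's payoff by only $O(1)$, so exact best responses must be controlled on every day.

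Let $H$ be the users' planning horizon. We establish the following minimax rates, up to logarithmic factors.

| | Price takers | $1\le H\le T$ | No discounting |
|---|---|---|---|
| Unit prices only | $n\sqrt T$ | $n(\sqrt T+H)$ | $nT$ |
| With fixed charges | $n\sqrt T$ | $n(\sqrt T+H^{2/3})$ | $nT^{2/3}$ |

Our contributions are these:

- We give a mechanism that is safe on all days and has regret $\tilde O(nT^{2/3})$ for arbitrary private discount sequences, arbitrary beliefs and convex constraints (Theorem 1). Its main tool bounds exact best responses pathwise (Lemma 1).
- When a bound on $H$ is known, we attain every entry of the table (Theorem 2).
- We prove that every entry is optimal (Theorem 3). The exponent $2/3$ comes from an inequality showing that a patient user reveals information only to the extent that its total consumption depends on its preferences (Lemma 2).

*Related Work:* Safe pricing for price takers is studied with noisy feedback in [1] and with exact feedback in [2], [3]. Square-root regret is known for safe linear bandits [4], and our $\sqrt T$ terms use standard arguments. The new content is the dependence on $H$.

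For revenue maximization, Amin et al. [5] show that regret must grow linearly in $H$, and our lower bound for unit prices is an imitation argument in the same spirit. Haghtalab et al. [6] obtain $\tilde O(\sqrt T+H)$ for demand learning by delaying feedback, a device we borrow in Section III. Manipulation of learned demand response baselines is studied in [7]. Dai et al. [8] obtain $\tilde O(\sqrt T)$ welfare regret under long-term constraints for a fixed discount factor below one. Their planner receives reports and controls the allocation, whereas ours can do neither.

The exponent $2/3$ also appears in mechanism learning for other reasons. Kandasamy et al. [9] combine exploration with Vickrey–Clarke–Groves payments, as our first phase does. Their lower bound includes errors in the payments and holds for truthful agents. The bound for truthful bandit auctions [10] can be avoided by randomization [11]. Ours concerns welfare alone and survives randomization.

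We use Clarke payments [12], bills relative to a baseline [13], and periodic reviews of cumulative behavior, an idea due to Radner [14]. We also use Laplace noise [15] to limit incentives, following [16], [17]. To our knowledge, no earlier work guarantees stage-wise safety of learned prices against forward-looking users.

*Organization:* Section II treats arbitrary patience, Section III bounded patience, and Section IV the lower bounds. Proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\Pi_A$ for projection onto $A$. The law $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. For $E\subseteq\mathbb R^n$, let $E_\epsilon=\{x:x+[-\epsilon,\epsilon]^n\subseteq E\}$. The symbol $\tilde O$ hides logarithmic factors.

## II. Safe Pricing with Arbitrarily Patient Users

### A. Problem Setup

On day $t\in[T]$, the coordinator posts to user $i\in[n]$ a *tariff*: a unit price $\gamma_i^t\in[-L,L]$ and a fixed charge $q_i^t$, which may be negative. The user picks a mean consumption $x_i^t\in[0,1]$, which the coordinator can neither see nor curtail. Both then see a meter reading $\bar x_i^t$, and the user pays $\gamma_i^t\bar x_i^t+q_i^t$. Its expected payoff for the day is

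$$f_i(x_i^t;\theta_i^*)-\gamma_i^tx_i^t-q_i^t. \tag{1}$$

The function $f_i$ is known. The parameter $\theta_i^*$ is private and lies in a known compact convex set $\Theta_i\subset\mathbb R^m$.

A *mechanism* is a public, possibly randomized rule that computes bounded tariffs from earlier readings. It may attach announcements to a tariff. Users send no messages.

**Assumption 1.** Given the past and today's consumptions, the readings are independent and $\bar x_i^t\sim\nu_i(\cdot\mid x_i^t)$. The law $\nu_i(\cdot\mid x)$ has mean $x$, is supported in $[x-1,x+1]$, and is stochastically nondecreasing in $x$.

This covers bounded additive noise. It also covers an on/off load that runs with probability $x$.

**Assumption 2.** There is $\mu>0$ such that the marginal utility $g_i=\partial_xf_i$ satisfies $|g_i|\le L$ and, for $x<x'$ and $\theta,\theta'\in\Theta_i$,

$$\mu\le\frac{g_i(x;\theta)-g_i(x';\theta)}{x'-x}\le L,\qquad |g_i(x;\theta)-g_i(x;\theta')|\le L\|\theta-\theta'\|.$$

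The *price response* $x_i(\gamma;\theta)$ is the maximizer of $f_i(x;\theta)-\gamma x$ over $[0,1]$. It is $1/\mu$-Lipschitz in $\gamma$. We omit $\theta$ when it equals $\theta_i^*$. A user *takes prices* when it consumes $x_i(\gamma_i^t)$.

The network constraints form a known compact convex set $E\subseteq[0,1]^n$. As in [1], some safe and informative prices must be known at the start.

**Assumption 3.** There are known price vectors $\pi^1,\dots,\pi^m$ and a margin $\zeta>0$ such that, for all admissible parameters and all $k\in[m]$, we have $x_i(\pi_i^k;\theta_i)=\theta_{ik}$ and $(\theta_{1k},\dots,\theta_{nk})\in E_\zeta$.

The first condition parametrizes each user by its demands at the test prices. In the model $x_i=h_i(\gamma)^\top\theta_i$ of [1], this is a linear change of coordinates whenever the vectors $h_i(\pi_i^k)$ are independent. Unlike [1], we require bounded noise and two-sided curvature bounds, but neither linear dependence on $\theta_i$ nor linear constraints.

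Each user has private discount factors $\beta_{i,t}\in[0,1]$. It knows its own utility and noise law, and it sees only its own tariffs, announcements and readings. It holds an arbitrary conjecture, right or wrong, about the other users' parameters and strategies. On day $t$ it takes an action that is optimal, under this conjecture, for the dynamic program in which the payoff (1) of day $s\ge t$ has weight $\beta_{i,t}\cdots\beta_{i,s-1}$.

Zero discount factors give the price takers of [1]. Our guarantees hold for all conjectures, and hence in every perfect Bayesian equilibrium under any prior.

Day $t$ is **safe** if

$$x^t\in E\quad\text{and}\quad\big(x_1(\gamma_1^t),\dots,x_n(\gamma_n^t)\big)\in E. \tag{2}$$

The first condition concerns what users actually do. The second is the requirement of [1] that the posted prices be feasible. It protects the network if users fall back to taking prices (see Remark 2). The regret is

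$$R_T=\sum_{t=1}^T\Big[\max_{x\in E}\sum_if_i(x_i;\theta_i^*)-\sum_if_i(x_i^t;\theta_i^*)\Big].$$

Throughout, $C$ denotes constants that depend only on $(m,\mu,L,\zeta)$. For a failure probability $\delta$, set $\lambda=\lambda_0+\log(nT/\delta)$. Here $\lambda_0$ is sufficiently large in terms of the same four quantities, and the constants $C$ do not depend on it.

### B. Proposed Algorithm

Set

$$N=\lceil T^{2/3}\rceil,\quad K=\lceil\lambda^4N\rceil,\quad \epsilon=\frac{\lambda^6}{\sqrt N},\quad \bar S=\lambda^3\sqrt N,\quad b=\lambda\sqrt N,\quad b_1=\lambda^7\sqrt N.$$

If $\epsilon>\zeta$ or $2mK\ge T$, the mechanism posts $\pi^1$ every day with no fixed charge. Otherwise it proceeds as follows.

**Algorithm 1: Safe Pricing with Imbalance Accounts**

1. *Allocation.* Post each $\pi^k$ for $K$ days with no fixed charge. Let $\Sigma_i\in\mathbb R^m$ list user $i$'s total readings at the $m$ prices. Draw $\xi_i$ with independent $\mathrm{Lap}(b_1)$ entries and set $\hat\theta_i=\Pi_{\Theta_i}((\Sigma_i+\xi_i)/K)$. Compute quotas and fees
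$$y=\arg\max_{x\in E_\epsilon}\sum_jf_j(x_j;\hat\theta_j),\qquad p_i=\max_{x\in E_\epsilon}\sum_{j\ne i}\big[f_j(x_j;\hat\theta_j)-f_j(y_j;\hat\theta_j)\big].$$
Announce $(y_i,p_i)$ to user $i$.

2. *Calibration.* Repeat the same $mK$ days, obtaining totals $\Sigma_i'$. Set the base price $\hat\gamma_i=g_i\big(y_i;\Pi_{\Theta_i}(\Sigma_i'/K)\big)$.

3. *Operation.* Split the remaining days into cycles $I_1,\dots,I_J$ of $N$ days, the last possibly shorter. Open an account with balance $S_{i,1}=0$. During cycle $k$, post
$$\gamma_i^t=\hat\gamma_i+\mu S_{i,k}/N,\qquad q_i^t=p_i-\gamma_i^ty_i.$$
After cycle $k<J$, draw a fresh $\xi_{i,k}\sim\mathrm{Lap}(b)$ and set
$$\tilde S=S_{i,k}+\sum_{t\in I_k}(\bar x_i^t-y_i)+\xi_{i,k},\qquad S_{i,k+1}=\Pi_{[-\bar S,\bar S]}(\tilde S).$$
Add the fine $3L|\tilde S-S_{i,k+1}|$ to the next day's fixed charge.

The fees make an honest Phase 1 nearly optimal for the user. They do not make it respect its quota, which is the job of the account.

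Without an account, a user who shifted its base price by $\eta$ would earn about $T\eta^2$. The cap reduces this gain to about $\sqrt N|\eta|+N\eta^2$, while creating the shift in Phase 2 costs about $K\eta^2$. To keep a price taker's balance under the cap, the price must move by about $N^{-1/2}$, and this requires a safety margin of the same size. Balancing $N$ against $T/\sqrt N$ gives $N=T^{2/3}$.

### C. Regret Analysis

**Theorem 1.** *Let Assumptions 1–3 hold. For all discount factors and conjectures, with probability at least $1-\delta$, every day of Algorithm 1 is safe and*

$$R_T\le Cn\lambda^6T^{2/3}.$$

The proof is in Appendix A. The main danger is a user who sees unlucky readings near the end of a phase and corrects them abruptly. The next lemma excludes this without any convexity assumption on the user's future payoff. For a fixed user, let $u^t=x^t-x(\gamma^t)$ be its deviation from price taking.

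**Lemma 1.** *Consider $M$ consecutive days whose tariffs do not depend on the readings taken during them. Suppose that the user's optimal expected payoff from the following day on equals a constant minus $\ell(\bar x^1,\dots,\bar x^M)$. Assume that $\ell>0$, that $\log\ell$ is $1/b'$-Lipschitz in each argument with $b'\ge3$, and that $\mathbb E\ell\le B$ under price taking. Then under optimal play, with probability at least $1-e^{-b'^2/(2M)}$,*

$$\max_t|u^t|\le\frac{15B}{\mu b'},\qquad\sum_t(u^t)^2\le\frac{6B}{\mu}.$$

*Proof sketch:* The Bellman recursion preserves log-Lipschitz continuity. The user's past losses plus its optimal future loss therefore form a positive martingale whose logarithm has small increments. This martingale stays below a constant multiple of $B$, so no single reading is worth more than $O(B/b')$ to the user.

**Remark 1.** In the Safe Price Response problem of [1], the coordinator chooses the objective, a sum of $L$-Lipschitz functions. In that case omit Phase 1, let $y$ maximize this objective over $E_\epsilon$, and set $p_i=0$. The same proof gives the same bound.

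## III. Safe Pricing with Bounded Patience

### A. Problem Setup

Now suppose the coordinator knows $H\in[1,\infty]$ such that $\beta_{i,t}\le1-1/H$ for all $i,t$. For $H\ge T$, the rates in the table are attained by Algorithm 1 and by a constant test price. We therefore take $H\le T$.

### B. Proposed Algorithm

A reading that goes unused for about $H$ days is not worth manipulating. The expensive part of such a delay is the first wait, during which no good prices are known. We fill that wait with Algorithm 1. Set

$$K_0=\lceil\lambda^5(\sqrt T+H^{2/3})\rceil,\quad T_d=\lceil3\lambda H\rceil,\quad\alpha=\frac{\mu\zeta}{8L},\quad\epsilon_j=\frac{(1-\alpha)^{j-1}\lambda^2}{\sqrt{K_0}},\quad N_j=\lceil\lambda^4/\epsilon_j^2\rceil.$$

**Algorithm 2: Safe Pricing with Delays** (stopped after day $T$)

1. Post each $\pi^k$ for $K_0$ days. From the total readings, set $\hat\theta_i=\Pi_{\Theta_i}(\Sigma_i/K_0)$.

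2. Run a fresh copy of Algorithm 1 with failure probability $\delta/2$ and horizon $\min\{T_d,T-mK_0\}$. If fixed charges are not allowed, post $\pi^1$ on these days instead.

3. Let $y$ maximize $\sum_if_i(x_i;\hat\theta_i)$ over $E$, and announce $y_i$ to user $i$. Define targets $y_i^j=y_i+(\epsilon_j/\zeta)(\hat\theta_{i1}-y_i)$, and set $\gamma_{i,1}=g_i(y_i^1;\hat\theta_i)$. In epoch $j=1,2,\dots$, post $\gamma_{i,j}$ for $N_j+T_d$ days. With $\hat x_{i,j}$ the average of the epoch's first $N_j$ readings, set
$$\gamma_{i,j+1}=\Pi_{[-L,L]}\big(\gamma_{i,j}+\mu(\hat x_{i,j}-y_i^j)\big).$$

Steps 1 and 3 use no fixed charges.

### C. Regret Analysis

**Theorem 2.** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, every day of Algorithm 2 is safe and*

$$R_T\le Cn\lambda^7(\sqrt T+H^{2/3}).$$

*The version without fixed charges satisfies the same statement with $R_T\le Cn\lambda^5(\sqrt T+H)$.*

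The proof is in Appendix B.

## IV. Lower Bounds

### A. Problem Setup

One forward-looking user suffices. User 1 has on/off readings $\bar x_1^t\sim\mathrm{Bernoulli}(x_1^t)$ and utility

$$f_1(x;\theta)=(1+\theta)x-x^2/2,\qquad\theta\in\Theta_1=[\tfrac12,\tfrac9{16}].$$

Its discount factors are either all $0$ or all $1-1/H$, and its conjecture is correct. Users $j\ge2$ have zero discount factors, exact meters and the known utility $5x-x^2/2$. The constraint set is the polytope

$$E=\big\{x\in[0,1]^n:\ |x_1-\tfrac12|\le\tfrac14,\quad x_j+|x_1-\tfrac12|\le\tfrac12\ \text{ for } j\ge2\big\}.$$

Thus an imbalance of user 1 in either direction takes capacity from the others. Assumptions 1–3 hold with $m=\mu=1$, $L=5$, $\zeta=1/16$, $\pi_1^1=1$, and $\pi_j^1=39/8$, $\Theta_j=\{1/8\}$ for $j\ge2$.

### B. Regret Analysis

**Theorem 3.** *Let $n\ge2$, $T\ge100$ and $\bar H=\min\{H,T\}$. Suppose that on every instance above, with probability at least $1-1/T$, a mechanism is safe on all days and has $R_T\le R$. Then, for a universal constant $c>0$,*

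$$R\ge cn(\sqrt T+\bar H^{2/3}).$$

*If the mechanism uses no fixed charges, then $R\ge cn(\sqrt T+\bar H)$.*

Together with Theorems 1 and 2 at $\delta=1/T$, this proves the table. The proof, in Appendix C, rests on the following inequality.

Let $h_t$ be what user 1 has seen before acting on day $t$, and let $\sigma_\theta(h_t)$ be the optimal action of type $\theta$. Write $\mathbb E_\theta$ for expectation under this strategy. Put $\omega_t=\beta_{1,1}\cdots\beta_{1,t-1}$ and $\mathcal X(\theta)=\mathbb E_\theta\sum_t\omega_t(x_1^t-\frac12)$.

**Lemma 2.** *For every mechanism and all $\theta,\theta'\in\Theta_1$,*

$$\tfrac12\,\mathbb E_\theta\sum_t\omega_t\big(\sigma_\theta(h_t)-\sigma_{\theta'}(h_t)\big)^2\le(\theta'-\theta)\big(\mathcal X(\theta')-\mathcal X(\theta)\big).$$

The left side controls how well the coordinator can distinguish the two types. The right side involves no payments, so no choice of charges can enlarge it directly.

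With regret $r$ per user, $\mathcal X$ varies by only $O(r)$. Some types at distance about $r^{-1/2}$ are then indistinguishable for about $\bar H$ days. Safety requires a margin of that size, so $r\gtrsim\bar H/\sqrt r$.

**Remark 2.** Theorems 1–3 also hold if only $x^t\in E$ is required, but a user's planner may fail on an unforeseen day, after which the user takes prices. The upper bounds persist because their proofs control each user separately and use only upper bounds on its deviations. For the lower bound, a failure of user 1 on day $t$ enforces the second condition in (2) on that day. A union bound then recovers the hypothesis of Theorem 3 when $\delta\le1/(2T^2)$.

## V. Conclusion

Learned prices can keep a network safe even when users plan around the learning algorithm. With unit prices alone, patient users force linear regret. With a fixed charge, the minimax cost of a planning horizon $H\le T$ is $H^{2/3}$ per user, up to logarithmic factors.

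The results have limitations. Utilities are parametric, users are risk neutral and do not collude, and the logarithmic factors have not been optimized. The lower bounds use on/off readings and constraints with coefficients of both signs, so particular networks or noise laws may be easier. Algorithm 2 needs a bound on $H$, and we do not know whether its rate can be attained without one.

## Appendix

### A. Proof of Theorem 1

If $\epsilon>\zeta$ or $2mK\ge T$, the tariffs are constant and all users take prices. Every day is then safe, and $R_T\le nLT\le Cn\lambda^6T^{2/3}$.

Otherwise we analyze one user, working backward from Phase 3, and drop the index $i$. Write $\mathbb E_x$ for expectation over a reading given consumption $x$.

Call an event *negligible* if its probability is at most $e^{-\lambda}$. We discard at most $CnT$ such events, with total probability at most $\delta/2$. The noise terms $\bar x^t-x^t$ are martingale differences in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, outside a negligible event,

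$$\text{all partial sums of the noise over a given stretch of $M$ days lie in }[-\lambda\sqrt M,\lambda\sqrt M]. \tag{3}$$

#### 1) Preliminary analysis

Let $D_t(x)$ be the payoff lost on day $t$ by consuming $x$ instead of $x(\gamma^t)$. Strong concavity gives $D_t(x)\ge\frac\mu2(x-x(\gamma^t))^2$.

**Lemma 3.** *Let $\psi$ be $\Lambda$-Lipschitz on $[-1,2]$ and let $\rho\in[0,1]$. Then $D_t(x)+\rho\,\mathbb E_x\psi$ attains its minimum, and every minimizer satisfies $|x-x(\gamma^t)|\le2\Lambda/\mu$.*

*Proof.* By Assumption 1, readings at $x$ and $x'$ can be coupled monotonically, and their expected distance is then $|x-x'|$. Hence $x\mapsto\mathbb E_x\psi$ is $\Lambda$-Lipschitz. Comparing a minimizer $x(\gamma^t)+u$ with $x(\gamma^t)$ gives $\frac\mu2u^2\le\Lambda|u|$. ∎

**Lemma 4.** *If $y$ maximizes $\sum_jf_j(x_j;\hat\theta_j)$ over a convex set, then for every $x$ in that set and all admissible $\theta$,*

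$$\sum_j\big[f_j(x_j;\theta_j)-f_j(y_j;\theta_j)\big]\le\frac{L^2}{2\mu}\sum_j\|\theta_j-\hat\theta_j\|^2.$$

*Proof.* With $\hat\theta$ in place of $\theta$, the left side is at most $-\frac\mu2\|x-y\|^2$. Changing $\hat\theta$ to $\theta$ adds at most $\sum_jL\|\theta_j-\hat\theta_j\||x_j-y_j|$. Maximize over each $|x_j-y_j|$. ∎

#### 2) Proof of Lemma 1

Number the days $1,\dots,M$ and let $\rho_t=\beta_t\cdots\beta_M$. Define $V_M=\ell$ and, for a list $h$ of $t-1$ readings,

$$V_{t-1}(h)=\min_x\big\{D_t(x)/\rho_t+\mathbb E_xV_t(h,\bar x)\big\}.$$

For $\rho_t>0$, this is the user's Bellman equation divided by $\rho_t$. For $\rho_t=0$, the user takes prices, which the formula expresses under the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

An inequality $V(h')\le e^{d/b'}V(h)$ with $d\ge0$ is preserved by taking expectations, adding a nonnegative constant and minimizing. Hence each $\log V_t$ is $1/b'$-Lipschitz in each reading.

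Under optimal play,

$$Y_t=\sum_{s\le t}D_s(x^s)/\rho_s+V_t(\bar x^1,\dots,\bar x^t)$$

is a positive martingale, and $Y_0\le B$ by comparison with price taking. So $\log Y_t$ is a supermartingale. Given the past and $x^t$, it ranges over an interval of length at most $2/b'$. The maximal Azuma–Hoeffding inequality gives $\max_tY_t\le eB$ with probability at least $1-e^{-b'^2/(2M)}$.

On this event, $\frac\mu2\sum_t(u^t)^2\le eB$. Moreover, $V_t(\bar x^1,\dots,\bar x^{t-1},\cdot)$ is at most $e^{1+3/b'}B\le e^2B$ on $[-1,2]$, so it is $e^2B/b'$-Lipschitz there. Lemma 3 gives $|u^t|\le2e^2B/(\mu b')$. ∎

#### 3) The operation phase

Once $(y,p)$ is announced, the other users no longer affect this user's tariffs. Note that $y\in[\epsilon,1-\epsilon]$ and $4\bar S/N\le\epsilon$. In particular $|\hat\gamma|\le L-\mu\epsilon$, so all posted prices lie in $[-L,L]$.

Write $f,g$ for the true utility and marginal utility. Let $\eta=\hat\gamma-g(y)\in[-2L,2L]$ be the error in the base price, and let $v^t=x^t-y$. Apart from fines, the daily payoff at balance $s$ is $f(y)-p-c(v^t,s)$, where

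$$c(v,s)=\Gamma(v)+(\eta+\mu s/N)v,\qquad\Gamma(v)=f(y)+g(y)v-f(y+v)\in\big[\tfrac\mu2v^2,\tfrac L2v^2\big].$$

For $t\in I_k$, let $w_t$ be the discount from the first day of $I_k$ to day $t$. Let $\rho_k$ now denote the discount over the whole cycle, with $\rho_J=0$. Then $\rho_k\le w_t\le1$.

Let $W_k(s)$ be the least expected discounted cost of cycles $k,\dots,J$ from balance $s$, including the fines they generate. Thus

$$W_k(s)=\min\,\mathbb E\Big[\sum_{t\in I_k}w_tc(v^t,s)+\rho_kG_k\Big(s+\sum_{t\in I_k}(\bar x^t-y)\Big)\Big],$$

where the minimum is over strategies, $G_J=0$, and for $k<J$,

$$G_k(z)=\mathbb E_\xi\Big[3L(|z+\xi|-\bar S)_++W_{k+1}\big(\Pi_{[-\bar S,\bar S]}(z+\xi)\big)\Big].$$

Put $o_k=\sup W_k-\inf W_k$ and $o_{J+1}=0$. For $k<J$, put $\ell_k=G_k-\inf W_{k+1}>0$. This is a nonnegative function convolved with the $\mathrm{Lap}(b)$ density, so $\log\ell_k$ is $1/b$-Lipschitz. Also,

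$$\mathbb E(|z+\xi|-\bar S)_+\le be^{(|z|-\bar S)/b},\qquad\ell_k(z)\le o_{k+1}+3Lbe^{(|z|-\bar S)/b}. \tag{4}$$

Let $U$ be the total noise in a cycle. Since $U/b$ is sub-Gaussian with variance proxy $\lambda^{-2}$,

$$\mathbb Ee^{|U|/b}\le5/4. \tag{5}$$

The next lemma shows that what the user has at stake in a cycle does not grow with the number of remaining cycles.

**Lemma 5.** *Let $A=\lambda^6+N\eta^2$. For every $k$ we have $o_k\le CA$, and optimal play from any balance satisfies*

$$\mathbb E\sum_{t\in I_k}w_t(v^t)^2\le CA. \tag{6}$$

*Proof.* Let $k<J$, and let $z^*$ minimize $G_k$ over $[-2\bar S,2\bar S]$. For $z>2\bar S$, the expected fine is at least its value at $2\bar S$. The projections of $z+\xi$ and $2\bar S+\xi$ agree unless $\xi<-\bar S$, which has probability below $1/4$. The case $z<-2\bar S$ is symmetric. Hence

$$G_k(z^*)\le\inf G_k+o_{k+1}/4.$$

Since $\bar S/b=\lambda^2$, (4) also gives $\ell_k(z^*)\le\ell_k(0)\le o_{k+1}+1$.

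From balance $s$, the user can play the constant $v=(z^*-s)/N$, because $|v|\le3\bar S/N\le\epsilon$. The daily costs then total at most $CA$. By (5) and log-Lipschitz continuity,

$$\mathbb EG_k(z^*+U)\le G_k(z^*)+\ell_k(z^*)/4\le\inf G_k+o_{k+1}/2+1.$$

On the other hand, every action satisfies

$$c(v,s)\ge\tfrac\mu4v^2-(\eta+\mu s/N)^2/\mu\ge\tfrac\mu4v^2-CA/N.$$

Therefore optimal play satisfies

$$\tfrac\mu4\,\mathbb E\sum_{t\in I_k}w_t(v^t)^2-CA\le W_k(s)-\rho_k\inf G_k\le CA+o_{k+1}/2.$$

This also holds for $k=J$, by comparison with $v=0$. Hence $o_k\le2CA+o_{k+1}/2$, and both claims follow. ∎

**Lemma 6.** *Suppose $|\eta|\le\mu^2\bar S/(2LN)$. Outside one negligible event per cycle, both $x^t$ and $x(\gamma^t)$ are within $\epsilon$ of $y$ throughout Phase 3.*

*Proof.* Fix a cycle with any starting balance $s$, and let $v_0=x(\gamma^t)-y$. Then $|v_0|\le2\bar S/N\le\epsilon/2$, so the price response is interior. Consequently $v_0=-(\eta+\mu s/N)/\kappa$ for some $\kappa\in[\mu,L]$, and

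$$|s+Nv_0|\le(1-\mu/L)\bar S+N|\eta|/\mu\le\big(1-\tfrac{\mu}{2L}\big)\bar S.$$

In the last cycle the user takes prices. For $k<J$, we have $A\le C\lambda^6$. By (4), (5) and Lemma 5, price taking gives

$$\mathbb E\,\ell_k(s+Nv_0+U)\le C\lambda^6+4Lbe^{-\mu\lambda^2/(2L)}\le C\lambda^6.$$

Lemma 1 with $M=N$ and $b'=b$ now gives $|u^t|\le C\lambda^5/\sqrt N\le\epsilon/2$, except with probability $e^{-\lambda^2/2}$. ∎

We next bound the profit from a wrong base price. Write $W(\eta)$ for $W_1(0)$.

**Lemma 7.** *Let $|\eta|,|\eta'|\le2L$ and $\Phi=N(\epsilon+|\eta|)$. Then*

$$|W(\eta)|\le C\Phi,\qquad W(\eta')\le W(\eta)+C\Phi|\eta'-\eta|.$$

*Proof.* We use $\sqrt{NA}\le\Phi$ and $J\lambda^6\le2\Phi$. Let $\varpi_k=\rho_1\cdots\rho_{k-1}$, and let $X_k=\tilde S-S_{k+1}$ be the overflow after cycle $k$.

View a strategy as a function of readings and balances. Its total cost is $Q+3LO+\eta P$, where

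$$Q=\mathbb E\sum_k\varpi_k\sum_{t\in I_k}w_t\Big[\Gamma(v^t)+\frac{\mu S_kv^t}N\Big],\quad O=\sum_{k<J}\varpi_{k+1}\mathbb E|X_k|,\quad P=\mathbb E\sum_k\varpi_k\sum_{t\in I_k}w_tv^t.$$

For a fixed strategy, none of these depends on $\eta$. Completing the square gives $Q\ge-CJ\lambda^6\ge-C\Phi$.

To bound $P$, split $w_t=\rho_k+(w_t-\rho_k)$. The noise and the Laplace variables have mean zero, so the first part contributes

$$\sum_{k<J}\varpi_{k+1}\mathbb E[S_{k+1}-S_k+X_k].$$

Summation by parts bounds its absolute value by $\bar S+O$.

For the second part, note that $0\le w_t-\rho_k\le(1-\rho_k)w_t$. If the strategy satisfies (6) in each cycle, Cauchy–Schwarz bounds this part by $\sum_k(\varpi_k-\varpi_{k+1})\sqrt{CNA}\le C\Phi$. Every such strategy therefore has

$$|P|\le O+C\Phi. \tag{7}$$

The strategy $v^t=-S_k/N$ satisfies (6). It has $Q\le C\Phi$, and $O\le J$ by (4) and (5). Hence $W(\eta)\le C\Phi$.

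The optimal strategy also satisfies (7), so

$$W(\eta)\ge-C\Phi+3LO-2L(O+C\Phi)\ge LO-C\Phi.$$

Thus $|W(\eta)|$, $O$ and $|P|$ are all at most $C\Phi$ for this strategy. Using it at $\eta'$ gives $W(\eta')\le W(\eta)+(\eta'-\eta)P$. ∎

#### 4) The calibration phase

Let $F$ be the user's least expected discounted cost from the start of Phase 2, counting the losses $D_t$ in that phase and then $W(\eta)$.

**Lemma 8.** *For every quota, $|F|\le CN\epsilon$. Outside $m$ negligible events, $|u^t|\le\zeta$ throughout Phase 2, and $\eta$ satisfies the hypothesis of Lemma 6.*

*Proof.* Number the days $1,\dots,mK$ and let $Z_0=0$. If $\pi^k$ is posted on day $t$, set

$$Z_t=Z_{t-1}+(\bar x^t-\theta^*_k)\mathbf e_k/K,$$

where $\mathbf e_k$ is the $k$th unit vector and $\theta_k^*$ is the $k$th coordinate of this user's parameter. Then $\eta$ is an $L$-Lipschitz function of $Z_{mK}$ that vanishes at $0$.

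The cost-to-go satisfies $F_{mK}(z)=W(\eta(z))$, $F=F_0(0)$ and

$$F_{t-1}(z)=\min_x\big\{D_t(x)+\beta_t\mathbb E_xF_t(z^+)\big\},\qquad z^+=z+(\bar x-\theta_k^*)\mathbf e_k/K.$$

Let $\phi(z)=\sqrt{\|z\|^2+\epsilon^2}$. By Lemma 7 there is $a\le CN$ such that $|F_{mK}|\le a\phi$ and the following holds at $t=mK$:

$$F_t(z')\le F_t(z)+a_t\phi(z)\|z'-z\|\quad\text{for all }z,z',\qquad a_t=a\big(1+\tfrac1{mK}\big)^{mK-t}\le3a. \tag{8}$$

Assume (8) at $t$. Since $\phi(z^+)\le\phi(z)+2/K\le2\phi(z)$, the function $F_t(z^+)$ is $6a\phi(z)/K$-Lipschitz in the reading. By Lemma 3, any optimal deviation $u$ at state $z$ satisfies

$$|u|\le C\lambda^{-4}\phi(z). \tag{9}$$

For any action satisfying (9), Jensen's inequality and $K\epsilon^2\ge\lambda^{16}$ give

$$\mathbb E\phi(z^+)\le\sqrt{\phi(z)^2+K^{-2}}+|u|/K\le\big(1+\tfrac1{mK}\big)\phi(z). \tag{10}$$

Playing at $z'$ the action that is optimal at $z$ now proves (8) at $t-1$. So (8)–(10) hold on all days.

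By (10), $\mathbb E\phi(Z_{mK})\le3\epsilon$ under both optimal play and price taking. The first gives $F\ge-3a\epsilon$ and the second gives $F\le3a\epsilon$.

Finally, let $\bar Z=\max_t\|Z_t\|$. By (3) and (9),

$$\bar Z\le\lambda\sqrt{m/K}+C\lambda^{-4}(\bar Z+\epsilon),$$

so $\bar Z\le C\lambda^2/\sqrt N$. Then (9) gives $|u^t|\le\epsilon\le\zeta$. Also $|\eta|\le L\bar Z\le\mu^2\lambda^3/(2L\sqrt N)$, which is the hypothesis of Lemma 6. ∎

#### 5) The allocation phase

Restore the index $i$, and let

$$\Psi(x)=f_i(x_i;\theta_i^*)+\sum_{j\ne i}f_j(x_j;\hat\theta_j).$$

By the definition of the fee, $f_i(y_i;\theta_i^*)-p_i$ equals $\Psi(y)$ plus a function of the others' estimates $\hat\theta_{-i}$.

Let $\Omega\le T$ be the total discount weight of Phase 3 as seen from the start of Phase 2. User $i$'s optimal payoff after Phase 1 equals a function of $\hat\theta_{-i}$ minus

$$\Omega\Big(\max_{E_\epsilon}\Psi-\Psi(y)\Big)+F+C_1N\epsilon. \tag{11}$$

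By Lemma 8, we can choose the constant $C_1$ to make (11) positive. By Lemma 4, (11) is at most $CT\|\hat\theta_i-\theta_i^*\|^2+CN\epsilon$.

During Phase 1, the others observe nothing that depends on user $i$'s actions. Under any conjecture, $\hat\theta_{-i}$ is therefore independent of user $i$'s readings and of $\xi_i$. Let $\ell$ be the expectation of (11) over $\hat\theta_{-i}$ and $\xi_i$. The readings enter only through $\Sigma_i+\xi_i$, so $\log\ell$ is $1/b_1$-Lipschitz in each of them.

Under price taking,

$$\mathbb E\|\hat\theta_i-\theta_i^*\|^2\le m(K+2b_1^2)/K^2\le C\lambda^6/N.$$

Since $T\le N^{3/2}$, Lemma 1 applies with $B=C\lambda^6\sqrt N$, $M=mK$ and $b'=b_1$. Outside a negligible event,

$$|u^t|\le C/\lambda\le\zeta,\qquad\sum_t(u^t)^2\le C\lambda^6\sqrt N.$$

Discard also the negligible events that (3) fails or that an entry of $\xi_i$ exceeds $\lambda b_1$ in absolute value. Cauchy–Schwarz then gives

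$$\|\hat\theta_i-\theta_i^*\|^2\le C\Big(\frac{\lambda^6\sqrt N}K+\frac{\lambda^2}K+\frac{\lambda^2b_1^2}{K^2}\Big)\le C\epsilon. \tag{12}$$

#### 6) Complete regret bound

In Phases 1 and 2, the price responses lie in $E_\zeta$ and every deviation is at most $\zeta$. These days are safe and contribute at most $2mKnL$ to the regret. Phase 3 is safe by Lemmas 6 and 8, because $y\in E_\epsilon$.

By convexity,

$$x\in E,\ x^0\in E_\zeta\quad\Longrightarrow\quad x+(\epsilon/\zeta)(x^0-x)\in E_\epsilon. \tag{13}$$

So restricting to $E_\epsilon$ costs at most $nL\epsilon/\zeta$ per day. Using $\hat\theta$ costs at most $Cn\epsilon$ per day, by Lemma 4 and (12). Missing the quotas costs at most $nL\epsilon$ per day. Hence

$$R_T\le Cn(K+\epsilon T)\le Cn\lambda^6T^{2/3}.\qquad∎$$

### B. Proof of Theorem 2

#### 1) User behavior

A reading from Step 1 or 3 affects no tariff or announcement during the next $T_d$ days. It later affects only days in Step 3, where a user's daily payoff ranges over an interval of length at most $4L$. Changing such a reading therefore changes the discounted continuation value by at most

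$$4LT(1-1/H)^{T_d}\le4LTe^{-3\lambda}.$$

This bounds $\frac\mu2(u^t)^2$, so $|u^t|\le\zeta/T$ in Steps 1 and 3. In particular, Step 1 is safe.

A user's tariffs in Step 3 depend only on $y_i$ and on its own readings in Steps 1 and 3. The value $y_i$ is determined by Step 1 and announced at the start of Step 3. Play in Step 2 thus has no effect on the expected value of Step 3, and Theorem 1 applies to Step 2. In the version without fixed charges, users take prices in Step 2.

#### 2) Tracking the targets

Suppose Step 3 is reached, so that $K_0\le T$. By (3), $\|\hat\theta_i-\theta_i^*\|\le C\lambda/\sqrt{K_0}$. We have $\epsilon_1\le\lambda^{-1/2}\le\zeta$, so $y^j\in E_{\epsilon_j}$ by (13) and Assumption 3. Every epoch that starts has

$$\epsilon_j\ge\lambda^2/(2\sqrt T), \tag{14}$$

because either $j=1$ or $N_{j-1}\le T$.

We show by induction that

$$|x_i(\gamma_{i,j})-y_i^j|\le\epsilon_j/2. \tag{15}$$

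For $j=1$, the left side is at most $(L/\mu)\|\hat\theta_i-\theta_i^*\|\le\epsilon_1/2$.

Assume (15), and write $x=x_i(\gamma_{i,j})$. This point is interior, so $\gamma_{i,j}=g_i(x)$. The noiseless update $\gamma_{i,j}+\mu(x-y_i^j)$ lies between $g_i(x)$ and $g_i(y_i^j)$. By Assumption 2, the response to it is within $(1-\mu/L)\epsilon_j/2$ of $y_i^j$.

By (3) and (14), $|\hat x_{i,j}-x|\le2\epsilon_j/\lambda\le\alpha\epsilon_j$, which moves the response by at most $\alpha\epsilon_j$. Projecting the price onto $[-L,L]$ does not change the response. The target moves by at most $\alpha\epsilon_j/\zeta$. The new error is therefore at most

$$(1-\mu/L)\epsilon_j/2+2\alpha\epsilon_j/\zeta\le(1-\alpha)\epsilon_j/2.$$

This proves (15). Together with (14) and $|u^t|\le\zeta/T$, it shows that Step 3 is safe.

#### 3) Complete regret bound

Step 1 costs at most $CnK_0$. Step 2 costs at most $Cn\lambda^6T_d^{2/3}$ with fixed charges and $CnT_d$ without them.

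By Lemma 4 and (15), a day of epoch $j$ costs at most $Cn(\epsilon_j+\lambda^2/K_0)$. Summing the geometric series and using (14) and $\epsilon_1\le H^{-1/3}$, Step 3 costs at most

$$Cn\Big(\sum_j\epsilon_j(N_j+T_d)+\frac{\lambda^2T}{K_0}\Big)\le Cn\big(\lambda^2\sqrt T+\lambda H^{2/3}\big).$$

Adding the three steps proves both bounds. ∎

### C. Proof of Theorem 3

#### 1) Proof of Lemma 2

The coordinator and the other users together form a fixed randomized causal rule that maps user 1's readings to its tariffs and announcements. Since a reading is Bernoulli, the expected continuation value is affine in today's action.

The Bellman objective of type $\theta'$ is thus $1$-strongly concave in the action. It has a unique maximizer $\sigma_{\theta'}(h_t)$, and an action $x$ loses at least $\frac12(x-\sigma_{\theta'}(h_t))^2$.

Let $\mathcal U(\theta',\theta)$ be the expected discounted payoff of type $\theta'$ when it follows $\sigma_\theta$. Telescoping the Bellman equation along $\sigma_\theta$, as in [18], gives

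$$\mathcal U(\theta',\theta')-\mathcal U(\theta',\theta)\ge\tfrac12\,\mathbb E_\theta\sum_t\omega_t\big(\sigma_\theta(h_t)-\sigma_{\theta'}(h_t)\big)^2.$$

Add the inequality $\mathcal U(\theta,\theta)-\mathcal U(\theta,\theta')\ge0$, as in the classical monotonicity argument [19]. The payments and quadratic terms cancel, and the left side becomes $(\theta'-\theta)(\mathcal X(\theta')-\mathcal X(\theta))$. ∎

#### 2) A good mechanism must distinguish nearby types

For $x\in E$, let $d=\min_{j\ge2}(\frac12-x_j)$, so that $d\ge|x_1-\frac12|$. Users $j\ge2$ have marginal utility at least $4$, and user 1 has marginal utility in $[0,2]$. The welfare at $x$ is therefore below that at $(\frac12,\dots,\frac12)$ by at least $4(n-1)d-2d\ge nd$.

Let $d_t$ be the value of $d$ on day $t$, and let $r=\max\{1,R/n\}$. Call a run *good* if it is safe on all days and $R_T\le R$. On a good run,

$$\sum_td_t\le r,\qquad|x_1^t-\tfrac12|\le\min\{d_t,\tfrac14\},\qquad|\gamma_1^t-\theta-\tfrac12|\le d_t. \tag{16}$$

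The last inequality comes from the second condition in (2). The others take prices, and user 1's price response lies in $[\frac14,\frac34]$, so it equals $1+\theta-\gamma_1^t$. Bad runs have probability at most $1/T$, so (16) also gives $|\mathcal X(\theta)|\le2r$.

**Lemma 9.** *Let $\tau\in[T]$ and $\Delta=3r/\tau$. If $\theta$ and $\theta'=\theta+\Delta$ lie in $\Theta_1$, then*

$$\mathbb E_\theta\sum_{t\le\tau}\big(\sigma_\theta(h_t)-\sigma_{\theta'}(h_t)\big)^2\ge1/6.$$

*Proof.* Let $\mathbb P_\theta$ be the law of the first $\tau$ days under $\sigma_\theta$. Let $\mathbb P'$ be their law when user 1 plays $\sigma_{\theta'}(h_t)$ if this lies in $[\frac14,\frac34]$, and $\sigma_\theta(h_t)$ otherwise. The modification does not affect good runs of type $\theta'$.

By (16), the statistic $\frac1\tau\sum_{t\le\tau}\gamma_1^t-\frac12$ is within $\Delta/3$ of $\theta$ under $\mathbb P_\theta$, and within $\Delta/3$ of $\theta'$ under $\mathbb P'$. Each statement holds with probability at least $1-1/T$. Pinsker's inequality gives

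$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P')\ge2(1-2/T)^2\ge1.$$

For $x'\in[\frac14,\frac34]$, the divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))\le6(x-x')^2$. Days on which the modification applies contribute zero. The chain rule for the divergence proves the claim. ∎

#### 3) The three bounds

*The term $\sqrt T$.* Let user 1 take prices, and set $\tau=T$. If $\Delta>1/16$, then $r>T/48$. Otherwise the two types' actions differ by at most $\Delta$, so Lemma 9 gives $T\Delta^2\ge1/6$. In both cases $r\ge\sqrt{T/54}>1$. In particular, $r=R/n$.

*The term $\bar H^{2/3}$.* Let user 1 have discount factor $1-1/H$, and set $\tau=\lceil\bar H/2\rceil$. Then $\omega_t\ge1/2$ for $t\le\tau$. If $\Delta>1/16$, then $r>\tau/48$. Otherwise Lemmas 2 and 9 give

$$\mathcal X(\theta+\Delta)-\mathcal X(\theta)\ge\frac1{24\Delta}.$$

The interval $\Theta_1$ contains at least $1/(32\Delta)$ consecutive steps of length $\Delta$. Summing over them,

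$$4r\ge\frac1{768\Delta^2}=\frac{\tau^2}{6912\,r^2}.$$

Hence $r\ge\tau^{2/3}/48$ in both cases.

*The term $\bar H$ without fixed charges.* Keep the same user, and let $\Omega=\sum_t\omega_t\ge\bar H/4$. At $x=\frac12$ and $\gamma=\theta+\frac12$, the daily payoff is $1/8$ for every $\theta$. Prices are bounded, so (16) gives

$$|\mathcal U(\theta,\theta)-\Omega/8|\le Cr.$$

Type $9/16$ could follow the strategy of type $1/2$. Therefore

$$\frac\Omega8+Cr\ge\mathcal U\big(\tfrac9{16},\tfrac12\big)=\mathcal U\big(\tfrac12,\tfrac12\big)+\frac1{16}\Big(\frac\Omega2+\mathcal X\big(\tfrac12\big)\Big)\ge\frac\Omega8+\frac\Omega{32}-Cr.$$

This gives $r\ge c\bar H$. Combining the three bounds proves the theorem. ∎
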